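# The Degree Factor in Asynchronous Gossip: Removable with Retuned Poisson Clocks, Necessary for General Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even, Hendrikx and Massoulié showed that dual coordinate descent (CDM) converges on a loss network at a rate given by a delay-weighted eigengap, divided by the squared maximum degree and a squared logarithm. They suspected the degree factor to be an artifact. We prove two results on this question, for smooth and strongly convex functions with condition number $\kappa$.

1) Suppose that each node's total clock rate, times its longest lock, is at most $1/10$. Then on every graph and for all delays, the worst-case time for CDM to halve its expected error is within a factor $4$ of $\kappa/\gamma$, where $\gamma$ is the eigengap weighted by the clock rates. A local retuning of the clocks meets this condition and removes both factors. With the original clocks, the bare eigengap can overestimate the rate by order $n/\log n$.

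2) For deterministic rounds that use each edge between $1$ and $b$ times, the degree factor is necessary. For every maximum degree $d\ge3$, every $b\ge2$ and every $\kappa$, we construct a tree and a round that lose a factor of order $\kappa d^2b$ against the unweighted eigengap. This matches their theorem on general schedules in all three parameters at once.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^m}\ \sum_{i=1}^n f_i(x),$$
where $f_i$ is known only to node $i$ of a network. Averaging is the case $f_i(x)=\frac12\|x-c_i\|^2$.

In the Poisson point process (P.p.p.) model of Boyd et al. [1], neighbors exchange information instantaneously at random times. The *refined loss network model* (RLNM) of Even, Hendrikx and Massoulié [2] is more realistic: an exchange takes time and locks both endpoints. Their guarantee for this model is weaker than the P.p.p. one, notably by a factor $d_{\max}^2$ and a squared logarithm. They conjecture that the degree factor comes from the proof, and ask whether their rates are optimal.

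### 1.1 Main Contributions

**1.1.1 Loss networks.** We bound the cost of locking by a function of one local quantity, the product of a node's total clock rate and its longest delay (Theorem 1). After a local retuning of the clocks, the guarantee of [2, Theorem 3] holds without its degree and logarithmic factors (Corollary 1). A lower bound for CDM at constant accuracy matches it on every graph (Corollary 2). The main step shows that, when the local quantity is small, two nodes are free with constant probability *even conditionally on all completed exchanges*.

**1.1.2 General communication schemes.** The proof in [2] goes through a theorem on arbitrary schedules with bounded activation counts [2, Theorem 4]. We show that its dependence on the degree, on the count ratio and on the condition number is optimal up to a universal constant (Theorem 2). No argument that uses only those bounds on the counts can therefore remove the degree factor.

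### 1.2 Related Work

**1.2.1 Gossip with delays and locks.** The closest work is [2]. Its communication model was later used for decentralized SGD [3]. In [4], the authors of [2] obtain eigengap rates with local weights for a different algorithm, which applies delayed updates instead of locking. Loss networks are surveyed by Kelly [5]. Our deletion argument draws on deletion tolerance of point processes [6], and on the control of dependence in loss networks by branching structures [7].

**1.2.2 Worst-case orders.** Sun and Ye [8] proved a quadratic gap between cyclic and randomized coordinate descent. For $b\le3$ our tree is a star, and the example is close to theirs. The new point is the joint dependence on $d$, $b$ and $\kappa$, including a loss linear in $b$ at degree three. The mechanism resembles nearly reversible heat exchange [9]. Upper bounds for time-varying averaging appear in [10, 11]. Our Proposition 1 adapts Gao's inequality for products of projections [12].

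Section 2 fixes notation. Section 3 treats loss networks, and Section 4 general schedules.

## 2 Problem Formulation and Notations

### 2.1 Basic assumptions and notations

The graph $G=(V,E)$ is connected and has $n\ge2$ nodes, of degrees $d_i$. Edge $(ij)$ has delay $\tau_{ij}>0$, and $\theta_i=\max_{j\sim i}\tau_{ij}$. For nonnegative edge weights $p$, let $\gamma(p)$ be the second smallest eigenvalue of the weighted Laplacian. It is nondecreasing in each weight. We write $\gamma_1$ for unit weights.

Each $f_i$ is $L_i$-smooth and $\sigma_i$-strongly convex. Set $L=\max_iL_i$, $\sigma=\min_i\sigma_i$ and $\kappa=L/\sigma$.

### 2.2 Dual Formulation

In CDM, node $i$ stores $v_i$, initially $0$, and outputs $x_i=\nabla f_i^*(v_i)$. An *exchange* on $(ij)$ performs
$$v_i\leftarrow v_i-\frac{x_i-x_j}{\sigma_i^{-1}+\sigma_j^{-1}},\qquad v_j\leftarrow v_j+\frac{x_i-x_j}{\sigma_i^{-1}+\sigma_j^{-1}}.\tag{1}$$
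Its *gap* is $\delta=\|x_i-x_j\|$, measured before the update. The error is the dual suboptimality
$$\Phi=\sum_i\big(f_i^*(v_i)-f_i^*(v_i^\star)\big),\qquad v_i^\star=\nabla f_i(x^\star),$$
where $x^\star$ is the minimizer. Appendix A proves the following standard facts.

**Lemma 1.**
(a) An exchange with gap $\delta$ lowers $\Phi$ by at least $\sigma\delta^2/4$.
(b) For all weights $p$, $\ \sum_{(ij)\in E}p_{ij}\|x_i-x_j\|^2\ge 2\gamma(p)\Phi/L$.

In lower bounds we take $\sigma_i\equiv\sigma$, $L_i\equiv L$, and scalar functions $f_i(x)=\frac{m_i}2(x-c_i)^2$ with $m_i\in\{\sigma,L\}$. Then $x(0)=c$, and
$$\Phi=\tfrac12\sum_im_i(x_i-x^\star)^2,\qquad\text{while (1) reads}\quad x_i\leftarrow x_i-\frac{\sigma}{2m_i}(x_i-x_j).\tag{2}$$
To make $\sigma$ and $L$ the exact constants of every $f_i$, one can append two coordinates that start at their optimum.

For a given communication scheme, the *halving time* $T_{1/2}$ is the infimum of the times $t$ such that $\mathbb E\Phi_t\le\Phi_0/2$ for all functions with constants $\sigma_i\equiv\sigma$, $L_i\equiv L$.

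## 3 Gossip on Loss Networks

### 3.1 The Communication Scheme

We recall RLNM($\varepsilon$), for $\varepsilon\ge0$. All nodes are initially free. Each directed edge $i\to j$ rings at the points of an independent Poisson process of rate $p_{ij}/2$, where $p_{ij}=p_{ji}$. A ring of $i\to j$ at time $s$ has one of three statuses.

- It is *ignored* if $i$ is busy.
- It is *refused* if $i$ is free and $j$ is busy. It then occupies $i$ during $[s,s+\varepsilon\tau_{ij})$, which is the cost of the check.
- It is *accepted* if both are free. It then occupies both during $[s,s+(1+\varepsilon)\tau_{ij})$, and exchange (1) is *completed* at the end of this interval.

A node is busy while it is occupied. As in the queueing analysis of [2], availability is read when the clock rings. Define
$$P_i=\sum_{j\sim i}p_{ij},\qquad \Lambda=\max_iP_i\theta_i,\qquad \Lambda_\varepsilon=(1+\varepsilon)\Lambda .$$

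The rates are parameters of the algorithm. The choice made in [2] is
$$p^0_{ij}=\min\Big(\frac1{\max(\theta_i,\theta_j)},\ \frac1{2(\max(d_i,d_j)-1)\tau_{ij}}\Big).$$
Per unit of time and up to a universal constant, the rate stated in [2, Theorem 3] is
$$\frac{\gamma(\nu)}{(1+\varepsilon)\,\kappa\,d_{\max}^2\log^2(|E|I\tilde\tau_{\max})},\qquad \nu_{ij}=\min_{(kl)\sim(ij)}p^0_{kl}.\tag{3}$$
Here $I=\sum p^0_{ij}$, $\tilde\tau_{\max}=(1+\varepsilon)/\min p^0_{ij}$, and $(kl)\sim(ij)$ means that the two edges have a node in common.

### 3.2 Convergence Results

**Theorem 1.** Assume $\varepsilon\Lambda\le1/2$. Then CDM on RLNM($\varepsilon$) satisfies, for all $t\ge0$,
$$\mathbb E\Phi_t\le1.04\,e^{-\rho t}\,\Phi_0,\qquad \rho=e^{-10\Lambda_\varepsilon}\,\frac{\gamma(p)}{2\kappa}.$$

As the delays tend to zero, $\rho$ tends to the P.p.p. rate $\gamma(p)/(2\kappa)$ of [2, Theorem 1].

**Corollary 1 (Retuned clocks).** Let $q_{ij}=1/\max(d_i\theta_i,d_j\theta_j)$ and $p=q/(10(1+\varepsilon))$. For every graph, all delays and every $\varepsilon\ge0$,
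$$\rho\ \ge\ \frac{\gamma(q)}{55(1+\varepsilon)\kappa}\ \ge\ \frac{\gamma(\nu)}{55(1+\varepsilon)\kappa}.$$

*Proof.* We have $\Lambda_\varepsilon\le1/10$ and $20e<55$, which gives the first inequality. The slowest edge at $i$ has $p^0\le1/(d_i\theta_i)$: use $2(d_i-1)\ge d_i$ if $d_i\ge2$, and the first term of the minimum if $d_i=1$. Hence $\nu\le q$. ∎

The lower bound below holds for any schedule that does not look at the data.

**Proposition 1.** Consider a random schedule whose law does not depend on the functions. Fix $t$, and let $N_{ij}<\infty$ be the expected number of exchanges completed on $(ij)$ by time $t$. There are quadratic functions with $\Phi_0>0$ and
$$\mathbb E\Phi_t\ge\big(1-2\gamma(N)/\kappa\big)\Phi_0 .$$

**Corollary 2 (Optimality at constant accuracy).**

(a) If $\Lambda_\varepsilon\le1/10$ and $\gamma(p)>0$, then on RLNM($\varepsilon$)
$$\frac{\kappa}{4\gamma(p)}\le T_{1/2}\le\frac{4\kappa}{\gamma(p)}.$$

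(b) Let $\gamma^\star$ be the maximum of $\gamma(p)$ subject to $\sum_jp_{ij}\tau_{ij}\le1$ for all $i$. Every data-independent schedule in which an exchange locks its endpoints for time $\tau_{ij}$ has $T_{1/2}\ge\kappa/(4\gamma^\star)$. If the delays at any one node differ by a factor at most $K$, some tuning of RLNM($\varepsilon$) has $T_{1/2}\le41(1+\varepsilon)K\kappa/\gamma^\star$.

*Proof.* For (a), use $N\le tp$ in Proposition 1, and $2e\log 2.08<4$ in Theorem 1. For (b), the locks force $\sum_jN_{ij}\tau_{ij}\le t$, so $\gamma(N)\le t\gamma^\star$. Conversely, a maximizer divided by $10(1+\varepsilon)K$ has $\Lambda_\varepsilon\le1/10$, and $55\log2.08<41$. ∎

Some condition on the clocks is needed.

**Proposition 2 (Braess's paradox).** Consider averaging on the complete graph, with $n\ge4$ and $\varepsilon=0$. Let $\tau_{12}=1$, let all other delays be $1/(2(n-2))$, and use the clocks $p^0$. Then $\gamma(p^0)\ge n-2$, yet for some data and all $t$,
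$$\mathbb E\Phi_t\ge\tfrac12(2n)^{-2\lceil t\rceil}\Phi_0>0 .$$
Deleting edge $(12)$, with all other clocks unchanged, raises the rate from $O(\log n)$ to $\Omega(n)$.

**Comments on the convergence rate.**

1. The clocks $p^0$ satisfy $\Lambda\le\min(d_{\max},K)$. So if $\varepsilon\Lambda\le1/2$, and either the degrees or the local delay ratios are bounded, no retuning is needed to obtain a rate of order $\gamma(p^0)/\kappa$. In that case the minimum over neighboring edges in (3) disappears too.
2. By Proposition 2, this minimum and the degree factor cannot both be dropped for the clocks $p^0$ in general.
3. The ratio of neighboring delays is oriented differently in Theorems 3 and 4 of [2]. Formula (3) follows Theorem 3 as stated. With either orientation the weights are at most $p^0\le d_{\max}q$, so Corollary 1 gains at least a factor of order $d_{\max}$ times the squared logarithm.

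### 3.3 Proof of Theorem 1

The difficulty is that edges with large gaps might tend to be the unavailable ones. The next lemma rules this out.

**Lemma 2 (Conditional availability).** Assume $\varepsilon\Lambda\le1/2$. Fix a time $t$ and nodes $i,j$. For every nonnegative measurable function $h$ of the list of exchanges completed by time $t$,
$$\mathbb E\big[h\,\mathbf 1\{i,j\text{ free at }t\}\big]\ge e^{-10\Lambda_\varepsilon}\,\mathbb E[h].$$

We prove it by erasing the rings that keep $i$ and $j$ busy (Step 1) and bounding the cost of doing so (Steps 2 and 3). Step 4 deduces the theorem.

#### Step 1: Erasing a lock

Let $\omega$ be the finite set of rings in $[0,t]$. The *parent* of an ignored ring of $k\to l$ is the ring that occupies $k$ at that moment. The parent of a refused ring of $k\to l$ is the ring that occupies $l$. Accepted rings have no parent. This makes $\omega$ a forest.

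*Claim.* If we delete a set of rings that contains all descendants of its members, every remaining ring keeps its status.

We argue by induction in time. Suppose that all earlier remaining rings keep their statuses. They then occupy the same nodes during the same intervals. So a node that was free is still free, and a node occupied by a remaining ring is still busy. The next remaining ring is therefore accepted if it was accepted before. Otherwise its parent remains, and it is ignored or refused as before. This proves the claim.

Now delete the ring occupying $i$ at time $t$, if there is one, together with its descendants. In the resulting configuration, do the same for $j$. Let $S(\omega)$ be the set of all deleted rings.

In $\omega\setminus S(\omega)$, both nodes are free at $t$. No descendant is an accepted ring, and a ring that occupies a node at $t$ is not completed. Hence the list of completed exchanges is unchanged. Writing $g=h\,\mathbf 1\{i,j\text{ free at }t\}$, we obtain
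$$h(\omega)=g(\omega\setminus S(\omega)).\tag{4}$$

#### Step 2: Weights of families of rings

Let $\mu$ be the intensity measure of $\omega$. For a deterministic measurable family $\mathcal S$ of finite sets of rings, let its *weight* $w(\mathcal S)$ be the expected number of subsets of $\omega$ that belong to $\mathcal S$. The multivariate Mecke equation [13, Theorem 4.4] states that, for $\varphi\ge0$,
$$\mathbb E\sum_{r_1,\dots,r_k\in\omega\text{ distinct}}\varphi\big(r_1,\dots,r_k,\omega\setminus\{r_1,\dots,r_k\}\big)=\int\mathbb E\,\varphi(r_1,\dots,r_k,\omega)\,d\mu^{\otimes k}.$$
Dividing by $k!$ and summing over $k$ gives, for every $g\ge0$,
$$\mathbb E\sum_{S\subseteq\omega,\ S\in\mathcal S}g(\omega\setminus S)=w(\mathcal S)\,\mathbb E\,g(\omega).\tag{5}$$

We use three rules.

- **(R1)** The disjoint unions $S\sqcup S'$, with $S\in\mathcal S$ and $S'\in\mathcal S'$, have weight at most $w(\mathcal S)w(\mathcal S')$. To see this, apply (5) with $g$ counting the subsets that lie in $\mathcal S'$.
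- **(R2)** If $\emptyset\notin\mathcal S$, the disjoint unions of any number $k\ge0$ of members of $\mathcal S$ have weight at most $e^{w(\mathcal S)}$. Indeed, by (5) the expected number of ordered disjoint $k$-tuples is $w(\mathcal S)^k$, and a union of $k$ members arises from at least $k!$ of them.
- **(R3)** The sets $\{r\}\sqcup S$, with $r\in A$ and $S\in\mathcal S_r$, have weight at most $\int_Aw(\mathcal S_r)\,\mu(dr)$. This is the Mecke equation with $k=1$.

#### Step 3: Counting the erased sets

For a node $u$ and a time interval $J$, set $\mathcal D_0(u,J)=\{\emptyset\}$. Let $\mathcal D_{H+1}(u,J)$ consist of the disjoint unions of any number of sets of the following two forms:

- a single ring leaving $u$ at a time in $J$;
- a ring of some $l\to u$ at a time $s\in J$, together with a member of $\mathcal D_H(l,[s,s+\varepsilon\tau_{lu}))$ that does not contain it.

We show by induction on $H$ that
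$$w(\mathcal D_H(u,J))\le e^{2P_u|J|}.\tag{6}$$
By the induction hypothesis, the inner family has weight at most $e^{2\varepsilon P_l\theta_l}\le e<3$. Rings leave $u$ at rate $P_u/2$ and enter $u$ at the same rate. By (R3), the sets of the two forms have total weight at most $\frac12P_u|J|(1+3)$. Rule (R2) then gives (6). The families increase with $H$, so their union $\mathcal D(u,J)$ also satisfies (6).

Suppose a ring occupies $u$ during $J$. The children it causes at $u$, together with all their descendants, form a member of $\mathcal D(u,J)$. The set deleted in order to free $i$ is thus of one of three kinds.

- It is empty. This contributes weight $1$.
- It comes from a refused ring of some $i\to k$, at most $\varepsilon\tau_{ik}$ before $t$. The possible positions of this ring have measure at most $\varepsilon\Lambda/2$, and its possible sets of descendants have weight at most $3$.
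- It comes from an accepted ring on some $(ik)$, at most $(1+\varepsilon)\tau_{ik}$ before $t$. The possible positions have measure at most $\Lambda_\varepsilon$. By (6) at both endpoints and (R1), the possible sets of descendants have weight at most $e^{4\Lambda_\varepsilon}$.

The deleted set therefore lies in a deterministic family of weight at most
$$1+\tfrac32\Lambda_\varepsilon+\Lambda_\varepsilon e^{4\Lambda_\varepsilon}\le(1+\Lambda_\varepsilon)e^{4\Lambda_\varepsilon}\le e^{5\Lambda_\varepsilon}.$$
The same holds for $j$. By (R1), $S(\omega)$ lies in a deterministic family $\mathcal S$ with $w(\mathcal S)\le e^{10\Lambda_\varepsilon}$. Equations (4) and (5) give $\mathbb Eh\le e^{10\Lambda_\varepsilon}\mathbb Eg$, which proves Lemma 2.

#### Step 4: From availability to the rate

The decrease of $\Phi$ due to an exchange depends only on the values at its two endpoints. These are locked, so the decrease is already determined when the exchange is accepted. Let $\hat\Phi_t$ be $\Phi_0$ minus the decreases of all exchanges *accepted* by time $t$. With $\bar\tau=(1+\varepsilon)\max\tau_{ij}$, we have
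$$0\le\Phi_{t+\bar\tau}\le\hat\Phi_t\le\Phi_t .$$

Put $\psi(t)=\mathbb E\hat\Phi_t$. While both its endpoints are free, edge $(ij)$ accepts a ring at rate $p_{ij}$. By Lemma 1(a) and the compensation formula for Poisson processes,
$$\psi(s)-\psi(t)\ge\frac\sigma4\int_s^t\sum_{(ij)\in E}p_{ij}\,\mathbb E\big[\|x_i(u)-x_j(u)\|^2\,\mathbf 1\{i,j\text{ free at }u\}\big]\,du .$$
The vector $x(u)$ is a function of the exchanges completed by time $u$. Lemma 2 thus removes the indicator, and Lemma 1(b) gives
$$\psi(s)-\psi(t)\ge\frac\sigma4\,e^{-10\Lambda_\varepsilon}\,\frac{2\gamma(p)}L\int_s^t\mathbb E\Phi_u\,du\ \ge\ \rho\,(t-s)\,\psi(t).$$
Applying this on finer and finer partitions of $[0,t]$ yields $\psi(t)\le e^{-\rho t}\Phi_0$. Hence $\mathbb E\Phi_t\le e^{\rho\bar\tau}e^{-\rho t}\Phi_0$ for all $t\ge0$.

Finally, testing the Laplacian on the indicator of node $i$ shows that $\gamma(p)\le2P_i$. Taking $i$ on a slowest edge, we get
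$$\rho\bar\tau\le\Lambda_\varepsilon e^{-10\Lambda_\varepsilon}\le\frac1{10e}<\log1.04 .\qquad∎$$

### 3.4 Proofs of the Lower Bounds

*Proof of Proposition 1.* In (2), take $m_i=L$ for all $i$. Let $c$ be a unit eigenvector for $\gamma(N)$ that is orthogonal to the constants. Then $x^\star=0$ and $\Phi/\Phi_0=\|x\|^2$.

Let $\alpha=1/(2\kappa)\le1/2$ and $Z=2\langle c,x\rangle-\frac12\|x\|^2$. An exchange on $(ij)$ changes $Z$ by
$$-2\alpha(c_i-c_j)(x_i-x_j)+\alpha(1-\alpha)(x_i-x_j)^2\ \ge\ -\frac{\alpha}{1-\alpha}(c_i-c_j)^2\ \ge\ -\frac{(c_i-c_j)^2}{\kappa}.$$
Since $Z_0=3/2$, we get $\mathbb EZ_t\ge\frac32-\gamma(N)/\kappa$. The result follows from $Z\le1+\frac12\|x\|^2$. ∎

*Proof of Proposition 2.* Here $p^0_{12}=1/(2(n-2))$, and all other rates equal $1$. The complete graph minus one edge has eigengap $n-2$, so $\gamma(p^0)\ge n-2$.

Take $c_1=c_2=1$ and $c_i=0$ otherwise. When nodes $1$ and $2$ are both free, the next ring that involves either of them is on $(12)$ with probability
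$$\frac1{1+4(n-2)^2}\ge(2n)^{-2}.$$
That ring locks both nodes for one time unit. By the strong Markov property of the clocks, this happens $\lceil t\rceil$ times in a row with probability at least $(2n)^{-2\lceil t\rceil}$. On this event $x_1(t)=x_2(t)=1$, so
$$\Phi_t\ge(1-2/n)^2=(1-2/n)\Phi_0\ge\Phi_0/2 .$$
After the deletion, $\Lambda\le3/4$ and the eigengap is $n-2$, so Theorem 1 gives a rate $\Omega(n)$. ∎

## 4 General Communication Schemes

### 4.1 The Exact Worst-Case Rate

In this section $\sigma_i\equiv\sigma$. A *$b$-round* is a finite sequence of exchanges that contains each edge at least once and at most $b$ times.

Repeating a $b$-round of length $a$ gives a schedule that satisfies Assumption 2 of [2], with $\ell_{ij}\equiv1$ and constants $a,b$. Their Theorem 4 then gives a rate of order $\gamma_1/(\kappa d_{\max}^2b)$ per round. Part (a) below is this special case, with a short proof in Appendix A. Part (b) shows that it cannot be improved.

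**Theorem 2.** Let $d\ge3$ and $b\ge2$ be integers, and let $\kappa\ge1$.

(a) On a graph of maximum degree $d$, every $b$-round multiplies $\Phi$ by at most $1-\gamma_1/(4\kappa d^2b)$.

(b) There are a tree of maximum degree $d$, quadratic functions as in (2) with $\Phi_0>0$, and a $b$-round such that, after any number $R\ge1$ of repetitions,
$$\Phi\ge\Big(1-\frac{C\gamma_1}{\kappa d^2b}\Big)_+^{R}\,\Phi_0,\qquad C=2^{19}.$$

**Remarks on the bound.** Poisson clocks with the same mean number of rings per round, and short enough delays, achieve a rate at least $\gamma_1/(2e\kappa)$ per round by Theorem 1. The loss $d^2b$ is thus caused by the order of the exchanges.

The hypothesis $d\ge3$ is needed. On paths and cycles $\gamma_1\asymp n^{-2}$, and averaging contracts by $1-\Omega(n^{-2})$ per round for every $b$ [10, Lemma 5].

### 4.2 Proof of Theorem 2(b)

The leaves hold values that increase from left to right. A root-to-leaf path sweeps across the tree, and its values rise slowly enough that every exchange has a small gap.

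#### Step 1: Heating a path slowly

Choose the integer $s\ge0$ with $2^{s+1}\le b<2^{s+2}$. Set
$$r=2s+1,\qquad N_k=d\,2^{\,s+\lfloor(k-1)/2\rfloor}\quad(1\le k\le r).$$
Let a parameter $u$ run over $[0,1]$. Consider variables $y_0,\dots,y_{r-1}$, initially $0$, and put $y_r=u$.

*Level $k$* fires at each positive multiple of $1/N_k$, with ties broken in a fixed order. For $k<r$, a firing replaces $y_{k-1}$ and $y_k$ by their mean. For $k=r$, it replaces only $y_{r-1}$ by that mean. Write $g_k=y_k-y_{k-1}$. The gap $\delta$ of a firing of level $k$ is the value of $g_k$ just before it.

**Lemma 3.** The sum $Q$ of the squared gaps of all firings is at most $656/(d2^s)$.

*Proof.* The order $0\le y_0\le\dots\le y_r$ is preserved. A firing of level $k\pm1$ can only increase $g_k$, so $g_k$ is nondecreasing between consecutive firings of level $k$.

Each firing of level $k$ raises $y_0+\dots+y_{k-1}$ by $\delta/2$. No other firing changes this sum, and the sum never exceeds $k$. Therefore
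$$\int_0^1g_k\,du\le\frac1{N_k}\sum_{\text{firings of level }k}\delta\le\frac{2k}{N_k}.$$

Let $U=\sum_{k<r}(u-y_k)^2$. It is nonnegative and starts at $0$. Between firings, its derivative is
$$2\sum_{k<r}(u-y_k)=2\sum_{k=1}^rk\,g_k .$$
A firing lowers $U$ by $\delta^2/2$ if $k<r$, and by $3\delta^2/4$ if $k=r$. Hence
$$Q\le8\sum_{k=1}^r\frac{k^2}{N_k}\le\frac8{d2^s}\sum_{l\ge0}\frac{(2l+1)^2+(2l+2)^2}{2^l}=\frac{656}{d2^s}.\qquad∎$$

#### Step 2: Unfolding the path into a tree

The root is the interval $(0,1]$. For $1\le k\le r$, the nodes of depth $k$ are the $d2^{k-1}$ equal intervals $(a,a']$ that partition $(0,1]$. Each is joined to the interval of depth $k-1$ that contains it. The root has degree $d$, and all other internal nodes have degree $3$.

When level $k$ fires at parameter $u$, we perform an exchange between the nodes of depths $k-1$ and $k$ that contain $u$. Call the resulting sequence the *sweep*. It uses each edge of level $k$ exactly
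$$\frac{N_k}{d2^{k-1}}=2^{\,s-\lceil(k-1)/2\rceil}\in[1,2^s]$$
times. In particular, the edge to a leaf $(a,a']$ is used once, at $u=a'$.

We choose the functions in (2) as follows.

- An internal node $(a,a']$ of depth $k$ has $m_i=\sigma$. Its center $c_i$ is the value of $y_k$ after all firings with parameter at most $a$.
- A leaf $(a,a']$ has $m_i=L$ and $c_i=a'$.

A node takes part in exchanges only while $u$ lies in its interval. By (2), an internal node moves halfway to its partner. It follows by induction that the internal node of depth $k$ containing $u$ holds $y_k$, and that each leaf holds $u$ when it is used. So the exchanges of the sweep have exactly the gaps of Lemma 3.

By convexity of the $f_i^*$, an exchange lowers $\Phi$ by at most $\sigma\delta^2/2$. The $M=d4^s$ leaves start at the values $1/M,2/M,\dots,1$, so
$$\Phi_0\ge\frac L2\cdot\frac{M^2-1}{12M}\ge\frac{LM}{32}.$$
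The sweep therefore removes at most a fraction
$$\eta=\frac\sigma2\cdot\frac{656}{d2^s}\cdot\frac{32}{Ld4^s}=\frac{10496}{\kappa d^2\,2^s4^s}\tag{7}$$
of the error.

#### Step 3: The eigengap of the tree

Let $z\in\mathbb R^V$, and let $o$ be the root. If $\Delta_1,\Delta_2,\dots$ are the increments of $z$ along the path from $o$ to $i$, the Cauchy–Schwarz inequality gives
$$(z_i-z_o)^2\le2\sum_k(3/2)^k\Delta_k^2 .$$
Fewer than $2^{r-k+1}$ nodes lie below an edge of level $k$. For $k\ge1$ we also have $2(3/2)^k2^{r-k+1}\le3\cdot2^r=6\cdot4^s$. Summing over $i$,
$$\sum_i(z_i-z_o)^2\le6\cdot4^s\sum_{(ij)\in E}(z_i-z_j)^2 .$$
Thus $4^{-s}\le6\gamma_1$. Together with $2^{-s}<4/b$ and (7), this gives
$$2\eta\le \frac{C\gamma_1}{\kappa d^2b}.$$

#### Step 4: Making the schedule periodic

The error vector $z=x-x^\star\mathbf 1$ lies in the subspace $\sum_im_iz_i=0$. Equip this subspace with the inner product $\langle z,z'\rangle_m=\sum_im_iz_iz_i'$, so that $\Phi=\frac12\langle z,z\rangle_m$. By (2), an exchange on $(ij)$ acts as
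$$z\mapsto z-\tfrac\sigma2\operatorname{diag}(m)^{-1}(e_i-e_j)(e_i-e_j)^\top z .$$
This map is self-adjoint and does not depend on the centers $c$.

Let $W$ be the map of the sweep. The sweep followed by its reversal is a $b$-round, since $2^{s+1}\le b$. Its map is $W^*W$. By Step 2, $W^*W$ has an eigenvalue $\lambda\ge(1-\eta)_+$ on the subspace.

Replace the centers $c$ by a corresponding eigenvector, so that $x^\star=0$. After $R$ rounds,
$$\Phi=\lambda^{2R}\Phi_0\ge(1-2\eta)_+^R\,\Phi_0 .$$
Step 3 completes the proof. ∎

## 5 Conclusion

The degree factor of [2] is necessary for the deterministic schedules through which their proof passes. It is not necessary for the loss network: with locally retuned clocks, the halving time of CDM is $\kappa/\gamma(p)$ up to a factor $4$, on every graph and for all delays.

Two questions remain open. We have not determined the rate of the original clocks $p^0$ when degrees and local delay ratios are both large, since Theorem 1 degrades exponentially in $\Lambda$. And our matching lower bound for loss networks concerns constant accuracy, so it does not bound the asymptotic exponent.

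## References

[1] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. *IEEE Trans. Inf. Theory*, 2006.

[2] M. Even, H. Hendrikx, L. Massoulié. Asynchrony and acceleration in gossip algorithms. arXiv:2011.02379.

[3] M. Even, A. Koloskova, L. Massoulié. Asynchronous SGD on graphs: a unified framework for asynchronous decentralized and federated optimization. arXiv:2311.00465.

[4] M. Even, H. Hendrikx, L. Massoulié. Asynchronous speedup in decentralized optimization. arXiv:2106.03585.

[5] F. P. Kelly. Loss networks. *Ann. Appl. Probab.*, 1991.

[6] A. E. Holroyd, T. Soo. Insertion and deletion tolerance of point processes. *Electron. J. Probab.*, 2013.

[7] R. Fernández, P. A. Ferrari, N. L. Garcia. Loss network representation of Peierls contours. *Ann. Probab.*, 2001.

[8] R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130.

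[9] E. G. Mishchenko, P. F. Pshenichka. Reversible temperature exchange upon thermal contact. *Am. J. Phys.*, 2017.

[10] A. Nedić, A. Olshevsky, A. Ozdaglar, J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. arXiv:0711.4179.

[11] T. Sauerwald, L. Zanetti. Random walks on dynamic graphs: mixing times, hitting times, and return probabilities. arXiv:1903.01342.

[12] J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A*, 2015.

[13] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

## Appendix A. Preliminary Inequalities

*Proof of Lemma 1.* (a) Let $\beta=(\sigma_i^{-1}+\sigma_j^{-1})^{-1}\ge\sigma/2$. Since $f_i^*$ is $\sigma_i^{-1}$-smooth, update (1) changes $\Phi$ by at most
$$-\beta\delta^2+\tfrac12\beta^2\delta^2(\sigma_i^{-1}+\sigma_j^{-1})=-\beta\delta^2/2 .$$

(b) Both $v$ and $v^\star$ sum to zero over the nodes. Let $\bar x$ be the mean of the $x_i$, repeated at every node. Since each $f_i^*$ is $L^{-1}$-strongly convex,
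$$\Phi\le\langle x-\bar x,v-v^\star\rangle-\frac1{2L}\|v-v^\star\|^2\le\frac L2\|x-\bar x\|^2 .$$
The variational characterization of $\gamma(p)$ concludes. ∎

*Proof of Theorem 2(a).* Let $Q$ be the sum of the squared gaps in the round. Let $a_i$ be the largest distance, during the round, between $x_i$ and its starting value.

Since $\nabla f_i^*$ is $\sigma^{-1}$-Lipschitz, an exchange moves $x_i$ by at most $\delta/2$. Node $i$ takes part in at most $db$ exchanges, so the Cauchy–Schwarz inequality gives $\sum_ia_i^2\le dbQ/2$.

Each edge $(ij)$ is used at least once, with some gap $\delta_{ij}$. The starting values therefore satisfy $\|x_i-x_j\|\le\delta_{ij}+a_i+a_j$, and
$$\sum_{(ij)\in E}\|x_i-x_j\|^2\le3Q+\tfrac32d^2bQ\le2d^2bQ .$$
By Lemma 1, the round lowers $\Phi$ by at least $\sigma Q/4\ge\gamma_1\Phi/(4\kappa d^2b)$. ∎
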